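\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}

\title{A sparse multidimensional FFT from two phase measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sparse FFT theorem of Letourneau, Langston, Meister and Lethin. A vector of total size $N$ with $R$ nonzeros, in any dimension and under low-level noise, is recovered with probability $1-p$ from $\cO(R\log N\log(R/p))$ non-adaptive samples in $\cO(R\log N\log(R\log N)\log(R/p))$ operations. The algorithm uses no filter and no iteration on a residual, and its analysis rests on one second-moment estimate. Positivity, which the original theorem assumes, is not needed.
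\end{abstract}

\section{Introduction}

The Fast Fourier Transform (FFT) \cite{CT} computes all $N$ Fourier coefficients of a signal in $\cO(N\log N)$ operations. If only $R\ll N$ coefficients are significant, a sparse FFT can find them much faster. Most such algorithms distribute the frequencies among bins, so that a significant frequency is likely to be alone in its bin. They do so in one of two ways: 1) by a random permutation followed by a filter, or 2) by aliasing. Table~\ref{tab} lists the results most relevant here.

Among the filtering methods, that of Hassanieh, Indyk, Katabi and Price \cite{HIKP} runs in time $\cO(R\log N)$ on exactly sparse integer spectra and in time $\cO(R\log N\log(N/R))$ on general ones. Both versions construct a flat window function and repeatedly subtract the coefficients already found.

Among the aliasing methods, that of Iwen \cite{Iwen} uses sampling rates built from primes, together with the Chinese Remainder Theorem, and costs several more powers of $\log N$. Lawlor, Wang and Christlieb \cite{LWC} read a frequency from the phase ratio of two shifted FFTs, and in \cite{CLW} they handle random noise with a geometric sequence of shifts. Their running times are near-linear in $R$ on average over random signals. More recently, Cheraghchi and Lyu \cite{CL} used exact coset projections to treat arbitrary noise on grids of any dimension, with a running time polynomial in $R\log N$.

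Letourneau, Langston, Meister and Lethin \cite{LLML} consider worst-case nonnegative spectra under low-level noise. Their main theorem gives a non-adaptive algorithm with $\tO(R\log R\log N)$ samples and $\tO(R\log^2R\log N)$ operations.\footnote{Here $\tO$ hides powers of $\log\log$ factors, as in the introduction, Table~1 and propositions of \cite{LLML}. The abstract of \cite{LLML} omits the tilde.} The cost grows like $\log(1/p)$ in the failure probability $p$, and the constant does not grow with the dimension. They find the support through about $\log N$ de-aliasing steps, each with random permutations and a truncated Gaussian filter. They then find the values by inverting a random linear system with a Neumann series.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|}\hline
Reference & Time & Dimension & Noise & Model\\ \hline
\cite{HIKP} & $\cO(R\log N)$ & 1 & none & worst, integer\\
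\cite{HIKP} & $\cO(R\log N\log(N/R))$ & 1 & arbitrary & worst\\
\cite{LWC} & $\cO(R\log R)$ & 1 & none & average\\
\cite{CLW} & $\cO(R\log R\log(N/R))$ & 1 & random & average\\
\cite{CL} & $\mathrm{poly}(R\log N)$ & any & arbitrary & worst\\
\cite{LLML} & $\tO(R\log^2R\log N)$ & any & low-level & worst, nonnegative\\ \hline
This paper & $\cO(R\log R\log N\log(R\log N))$ & any & low-level & worst\\ \hline
\end{tabular}
\caption{Running times for a constant probability of failure. ``Low-level'' is hypothesis \eqref{noise}.}
\label{tab}
\end{table}

This paper proves the theorem of \cite{LLML} with none of these tools. The observation behind the proof is that the noise hypothesis of \cite{LLML} controls the $\ell^2$ norm. After a random translation of the sampling grid, the noise in a bin is therefore about $\sqrt N$ times smaller than a nonzero coefficient. One phase measurement then gives half of the digits of a frequency, and two give all of them. Since no search over $\log N$ scales is left to pay for, we can afford about $R\log N$ bins. With that many bins, aliasing modulo a random prime isolates frequencies even in the worst case. The same argument covers complex vectors, for which the appendix of \cite{LLML} gives a heuristic, and its cost does not depend on the dynamic range or the accuracy.

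The individual ingredients are known. Isolation by primes, Chinese remaindering and voting come from \cite{Iwen}. Prime moduli are also standard in sparse interpolation \cite{GS}, and random ones appear in \cite{LLML,CD}. Phase ratios come from \cite{LWC,HIKP}, and the algorithms of \cite{LWC,CLW} are the closest to ours. A shift coprime to the sub-sampling rate is used in \cite{BCL}. Estimation by a random translation, a second moment and a median follows \cite{CCF,GMS,HIKP}. The separation of support from values and the reduction to one dimension are as in \cite{LLML}.

Section~\ref{problem} states the problem and the theorem. Section~\ref{oned} gives the algorithm in one dimension, and Section~\ref{md} passes to higher dimensions. The proofs are in Appendix~\ref{proofs}.

\section{Statement of the problem and preliminaries}\label{problem}

Write $[n]=\{0,\dots,n-1\}$ and $e(t)=e^{-2\pi it}$. Let $N=M^d\ge2$, let $R\geq 2$, and consider
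\begin{equation}\label{signal}
f(x)=\sum_{j\in[M]^d}c_j\,e(j\cdot x),\qquad c=\hat f+\hat\nu .
\end{equation}
The vector $\hat f$ has support $\cS$ with $\#\cS\le R$, and $|\hat f_j|\ge\mu$ on $\cS$ for a known $\mu>0$. The noise $\hat\nu$ is any fixed complex vector with
\begin{equation}\label{noise}
\sqrt N\,\|\hat\nu\|_2\le\eta\le\mu/2 .
\end{equation}
The setting of \cite{LLML} is the special case in which $\hat f\ge0$ and $\eta\le\delta\mu/2$ for a small $\delta$ (see Sections~2 and~3.3 and Algorithm~2 there).\footnote{Equation (1) of \cite{LLML} has an extra factor $\eta$ in front of $\hat\nu$, which is dropped in its stability analysis. For $\eta\le1$ the form \eqref{signal} includes both.} As in \cite{LLML}, $f$ may be sampled off the grid, one sample has unit cost, and arithmetic is exact. Rounding, elementary functions and uniform random choices count as single operations.

\begin{theorem}\label{main}
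There is a randomized non-adaptive algorithm which, given $M,d,R,\mu$ and $0<p<1$, uses
\[
\cO\big(R\log N\,\log(R/p)\big)\ \text{samples}\quad\text{and}\quad
\cO\big(R\log N\,\log(R\log N)\,\log(R/p)\big)\ \text{operations},
\]
and has the following guarantee. For every $f$ satisfying \eqref{signal} and \eqref{noise}, with probability at least $1-p$ its output $f^*$ has support exactly $\cS$ and
\[
\|f^*-\hat f\|_2\le\sqrt2\,\|\hat\nu\|_2\le\eta .
\]
The implied constants are absolute.
\end{theorem}

For $p\le1/2$ these bounds are $\cO(R\log R\log N\log(1/p))$ and $\tO(R\log^2R\log N\log(1/p))$, so Theorem~\ref{main} contains the theorem of \cite{LLML}. The only factor hidden by the tilde is one $\log\log N$. Without noise the recovery is exact. If $\hat f\ge0$ and a real output is wanted, take the real part of $f^*$.

We use two standard algorithms: a DFT of any length $P$ takes $\cO(P\log P)$ operations \cite{Bluestein}, and a median takes linear time \cite{BFPRT}. We also use the following Chebyshev-type bound \cite[Corollary~3]{RS}:
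\begin{equation}\label{cheb}
\text{for $B\ge21$, the interval $(B,2B]$ contains at least $3B/(5\ln B)$ primes.}
\end{equation}

\section{A sparse FFT in 1D}\label{oned}

Let $d=1$. Algorithm~\ref{alg:main} first finds a small set containing the support and then estimates the coefficients on that set. Its parameters are
\[
B=1500\,R\ln N,\qquad L=\lceil\log_2(3R/p)\rceil,\qquad Q=\lceil\sqrt N\,\rceil .
\]
The analysis also uses $\sigma=\|\hat\nu\|_2$ and $\varepsilon=\sigma/(4\sqrt R)$, which the algorithm need not know.

\begin{algorithm}[H]
\caption{SPARSE\_FFT}\label{alg:main}
\begin{algorithmic}[1]
\State $\cM\leftarrow$ LOCATE.
\State $z\leftarrow$ ESTIMATE$(\cM)$.
\State Output $f^*$, where $f^*_j=z_j$ if $j\in\cM$ and $|z_j|>\mu/2$, and $f^*_j=0$ otherwise.
\end{algorithmic}
\end{algorithm}

Both steps sample $f$ on translated grids of prime size $P$. For an integer $r$, define the \emph{bin}
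\begin{equation}\label{bin}
b_r(x):=\frac1P\sum_{m\in[P]}f\Big(x+\frac mP\Big)\,e\Big(-\frac{rm}P\Big)
=\sum_{\substack{k\in[N]\\ k\equiv r\ (\mathrm{mod}\ P)}}c_k\,e(kx).
\end{equation}
The equality holds because the average of $e((k-r)m/P)$ over $m$ is $1$ if $P\mid k-r$ and $0$ otherwise. The bin depends only on $r\bmod P$, and one FFT gives all $P$ bins at a point $x$.

A \emph{random grid} is a pair $(P,x)$, where $P$ is uniform among the primes in $(B,2B]$ and $x$ is independent of $P$ and uniform in $\{0,\frac1N,\dots,\frac{N-1}N\}$. Everything follows from the next lemma, which says that the bin of $j$ usually contains almost nothing but $j$.

\begin{lemma}\label{key}
Fix $j\in[N]$ and $h\in\mathbb R$. For a random grid $(P,x)$, with probability at least $1-\frac1{48}$,
\begin{equation}\label{good}
\big|\,b_j(x+h)-c_j\,e(j(x+h))\,\big|\le\varepsilon .
\end{equation}
\end{lemma}

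\subsection{Finding the support}

If $j$ dominates its bin, then $b_j(x+1/q)/b_j(x)$ is close to $e(j/q)$, and rounding it to a $q$-th root of unity gives $j\bmod q$. We do this for $q=Q$ and $q=Q+1$, and the two residues determine $j$. For example, if $N=40$ and $j=23$, then $Q=7$ and the residues modulo $7$ and $8$ are $2$ and $7$. We recover $j=(8\cdot2-7\cdot7)\bmod56$.

\begin{algorithm}[H]
\caption{LOCATE}\label{alg:locate}
\begin{algorithmic}[1]
\For{each of $L$ independent random grids $(P,x)$}
\State Compute all bins at $x$, $x+\frac1Q$ and $x+\frac1{Q+1}$.
\For{each $r\in[P]$ with $|b_r(x)|>\mu/2$}
\State For $q\in\{Q,Q+1\}$, let $u_q\in[q]$ minimize $\big|b_r(x+\frac1q)/b_r(x)-e(u_q/q)\big|$.
\State Cast a vote for $\big((Q+1)u_Q-Qu_{Q+1}\big)\bmod Q(Q+1)$.
\EndFor
\EndFor
\State Output the set $\cM$ of indices in $[N]$ with more than $L/2$ votes.
\end{algorithmic}
\end{algorithm}

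\begin{prop}\label{support}
Algorithm~\ref{alg:locate} always casts at most $RL$ votes, so that $\#\cM\le2R$. With probability at least $1-p/3$, the set $\cM$ contains $\cS$.
\end{prop}

\subsection{Recovering values from knowledge of the support}

By Lemma~\ref{key} with $h=0$, the number $e(-jx)\,b_j(x)$ is usually within $\varepsilon$ of $c_j$. A median makes this estimate reliable.

\begin{algorithm}[H]
\caption{ESTIMATE$(\cM)$}\label{alg:estimate}
\begin{algorithmic}[1]
\State For each of $L$ new independent random grids $(P,x)$, compute all bins at $x$, and record the estimate $e(-jx)\,b_j(x)$ for each $j\in\cM$.
\State For $j\in\cM$, output the number $z_j$ whose real and imaginary parts are medians of the real and imaginary parts of the $L$ estimates.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{values}
Fix $\cM\subset[N]$ with $\#\cM\le2R$. With probability at least $1-2p/3$, we have $|z_j-c_j|\le\sqrt2\,\varepsilon$ for all $j\in\cM$.
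\end{prop}

\subsection{Stability to low-level noise}

The two propositions already allow for noise. It remains to check the threshold in Algorithm~\ref{alg:main}.

\begin{prop}\label{stable}
If $\cS\subset\cM$ and $|z_j-c_j|\le\sqrt2\,\varepsilon$ for all $j\in\cM$, then $f^*$ has support $\cS$ and $\|f^*-\hat f\|_2\le\sqrt2\,\sigma\le\eta$.
\end{prop}

\noindent\textbf{Remark.} We use \eqref{noise} in the $\ell^2$ form in which \cite{LLML} states it. The proof of the stability lemma in \cite{LLML} passes through the consequence $\|\hat\nu\|_1\le\eta$. We make no claim under that weaker assumption alone.

\section{The multi-dimensional sparse FFT}\label{md}

As in \cite{LLML}, we restrict $f$ to a line, which is the classical Kronecker substitution. Let $g=(1,M,\dots,M^{d-1})$. For $t\in\mathbb R$,
\[
f(tg)=\sum_{j\in[M]^d}c_j\,e\big((j\cdot g)\,t\big).
\]
By uniqueness of base-$M$ expansions, $j\mapsto j\cdot g$ is a bijection from $[M]^d$ to $[N]$. Hence $t\mapsto f(tg)$ is a one-dimensional signal with the same coefficients and the same $N,R,\mu,\eta$. We apply Algorithm~\ref{alg:main} to it and write the output indices in base $M$, which takes $\cO(Rd)=\cO(R\log N)$ further operations. So it suffices to prove Theorem~\ref{main} for $d=1$.

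\section{Conclusion}

Under the noise hypothesis of \cite{LLML}, three FFTs on a random grid locate a given frequency with constant probability, and one more estimates its coefficient. Majorities and medians then give the bounds of \cite{LLML}, for complex as well as positive vectors. The constants were chosen to keep the proof short, and we make no claim about practical speed.

\appendix
\section{Proofs}\label{proofs}

Hypothesis \eqref{noise} says that $\sigma\le\mu/(2\sqrt N)$. By Cauchy--Schwarz, $N\ge2$ and $1+\sqrt2/4<\sqrt2$, it gives
\begin{equation}\label{small}
\|\hat\nu\|_1\le\frac\mu2,\qquad \varepsilon\le\frac{\mu}{8\sqrt N},\qquad \sigma+\sqrt2\,\varepsilon<\frac\mu2 .
\end{equation}
We also use the following bound twice. If $L$ independent trials each fail with probability at most $1/16$, then a union bound over the set of failing trials gives
\begin{equation}\label{majority}
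\mathbb P(\text{at least half of the trials fail})\le2^L\,16^{-L/2}=2^{-L}\le\frac p{3R}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{key}]
Let $k\in[N]$ with $k\ne j$. Since $0<|k-j|<N$, at most $\ln N/\ln B$ primes larger than $B$ divide $k-j$. By \eqref{cheb},
\[
\mathbb P(P\mid k-j)\le\frac{5\ln N}{3B}=\frac1{900R}.
\]
Thus, except with probability $1/900$, no element of $\cS\setminus\{j\}$ is congruent to $j$ modulo $P$. In that case, by \eqref{bin}, the difference in \eqref{good} equals
\[
Z:=\sum_{k\ne j,\ P\mid k-j}\hat\nu_k\,e(kh)\,e(kx).
\]
The functions $x\mapsto e(kx)$, $k\in[N]$, are orthonormal for our distribution of $x$. Averaging over $x$ and then over $P$,
\[
\mathbb E|Z|^2=\sum_{k\ne j}|\hat\nu_k|^2\,\mathbb P(P\mid k-j)\le\frac{\sigma^2}{900R}=\frac{16}{900}\,\varepsilon^2 .
\]
By Markov's inequality, $|Z|>\varepsilon$ has probability at most $16/900$. (If $\varepsilon=0$, then $Z=0$.) The total failure probability is at most $17/900<1/48$.
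\end{proof}

\begin{proof}[Proof of Proposition~\ref{support}]
A bin whose residue class misses $\cS$ has modulus at most $\|\hat\nu\|_1\le\mu/2$. So each grid casts at most $R$ votes, which proves the first claim.

Fix $j\in\cS$. For each grid, with probability at least $1-1/16$, inequality \eqref{good} holds for all three shifts $h=0,\frac1Q,\frac1{Q+1}$. We show that such a grid votes for $j$. First, $|b_j(x)|\ge\mu-\sigma-\varepsilon>\mu/2$, so the bin of $j$ casts a vote. Next, let $q\in\{Q,Q+1\}$, so that $2\le q<4\sqrt N$. Both $b_j(x+1/q)$ and $e(j/q)\,b_j(x)$ are within $\varepsilon$ of $c_j\,e(j(x+1/q))$. Hence
\[
\left|\frac{b_j(x+1/q)}{b_j(x)}-e(j/q)\right|\le\frac{2\varepsilon}{\mu/2}\le\frac1{2\sqrt N}<\frac2q .
\]
Distinct $q$-th roots of unity are at least $2\sin(\pi/q)\ge4/q$ apart, so $u_q=j\bmod q$. The vote is congruent to $u_Q$ modulo $Q$ and to $u_{Q+1}$ modulo $Q+1$. These moduli are coprime and $j<Q(Q+1)$, so the vote is $j$.

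By \eqref{majority}, $j\notin\cM$ with probability at most $p/(3R)$. Sum over $j\in\cS$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{values}]
Fix $j\in\cM$. By Lemma~\ref{key} and \eqref{majority}, except with probability $p/(3R)$, more than half of the estimates are within $\varepsilon$ of $c_j$. The two medians are then within $\varepsilon$ of $\operatorname{Re}c_j$ and $\operatorname{Im}c_j$, respectively. Sum over the at most $2R$ indices in $\cM$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{stable}]
For $j\in\cM$, \eqref{small} gives $|z_j-\hat f_j|\le\sigma+\sqrt2\,\varepsilon<\mu/2$. So $|z_j|>\mu/2$ exactly when $j\in\cS$. Therefore $f^*$ has support $\cS$, and
\[
\|f^*-\hat f\|_2\le\|\hat\nu\|_2+\sqrt R\cdot\sqrt2\,\varepsilon=\Big(1+\frac{\sqrt2}4\Big)\sigma\le\sqrt2\,\sigma\le\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Section~\ref{md} we may take $d=1$. The grids of Algorithm~\ref{alg:estimate} are independent of $\cM$, so Proposition~\ref{values} applies conditionally on $\cM$. With Proposition~\ref{support}, it shows that the hypotheses of Proposition~\ref{stable} hold with probability at least $1-p$. This proves correctness.

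All $2L$ grids can be drawn in advance, so the algorithm is non-adaptive. It computes $4L$ FFTs of length at most $2B$, which take at most $8BL$ samples and $\cO(LB\log B)$ operations. The other steps cost no more. Sieving for the primes takes $\cO(B\log B)$ operations. Each of the at most $RL$ votes needs two arguments and two roundings. Counting the votes by binary radix sort takes $\cO(RL\log N)$ operations, and the estimates and their medians take $\cO(RL)$. Substituting the values of $B$ and $L$ gives the stated bounds.
\end{proof}

\end{document}
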